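# INERTIA ALONE CAN GIVE STRONG CONVERGENCE: TWO METHODS FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES IN REAL HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial extragradient methods are usually made strongly convergent by adding a viscosity, Halpern or hybrid step. We show that no such step is needed if the inertial parameter may be negative. For each $b\in(0,1]$ we give self-adaptive step sizes and inertial parameters in $[-1,b]$, or in $[-1-b,0]$, for which the unmodified inertial subgradient extragradient method converges strongly to a solution whenever one exists. The mapping is assumed to be continuous and pseudomonotone on the whole space, to be bounded on bounded sets, and to satisfy a closedness condition that is automatic in the monotone case. For the inertial projected gradient method the last two assumptions can be dropped. The range of inertia is sharp: in infinite dimensions, no deterministic linear-span rule with inertia in $[-1,0]$, or in $[0,\infty)$, converges strongly on all solvable smooth convex minimization problems. Our rules take very short steps, and no rate of convergence is claimed.

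2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15.

*Key words and phrases.* Subgradient extragradient method, negative inertia, strong convergence, pseudomonotone mapping.

## 1. Introduction

Throughout the paper, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is a mapping. The *variational inequality problem* **(VI)** asks for $x^*\in C$ with

$$\langle Ax^*,y-x^*\rangle\ge0\quad\forall y\in C.\tag{1.1}$$

We write $VI(C,A)$ for its solution set.

Korpelevich's extragradient method [13] projects twice onto $C$ in each iteration. Censor, Gibali and Reich [4] replaced one of these projections by a projection onto a half-space. Thong and Hieu [20] added an inertial term of the kind studied in [1]. With variable step sizes, their method reads

$$\begin{aligned}\vartheta_n&=x_n+\alpha_n(x_n-x_{n-1}),\\ y_n&=P_C(\vartheta_n-\lambda_nA\vartheta_n),\\ x_{n+1}&=P_{T_n}(\vartheta_n-\lambda_nAy_n),\end{aligned}\tag{1.2}$$

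where $T_n=\{x\in H:\langle\vartheta_n-\lambda_nA\vartheta_n-y_n,x-y_n\rangle\le0\}$. They proved weak convergence. Thong, Dong, Li, Thang, Nghia and Van [19] then raised the following problem.

**Question:** *Can (1.2) be made strongly convergent, with self-adaptive step sizes, when the Lipschitz constant of $A$ is unknown or $A$ is not Lipschitz continuous?*

The answer in [19] changes the method. The last line of (1.2) becomes

$$x_{n+1}=\beta_ng(x_n)+(1-\beta_n)P_{T_n}(\vartheta_n-\lambda_nAy_n),\tag{1.3}$$

where $g$ is a contraction, as in the viscosity method [15]. The Halpern variant [14] and the hybrid variants [2, 5] also add a step that refers forever to a fixed anchor.

There is good reason to suspect that such a step is necessary. The Mann iteration, the proximal point method and alternating projections can all fail to converge in norm [8, 11, 12]. The example in [7] shows that FISTA can fail for every nonnegative momentum sequence.

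We show that the Question nevertheless has a positive answer for (1.2) itself. Our results are the following.

1. For each $b\in(0,1]$ there is an explicit rule for $\alpha_n\in[-1,b]$ and $\lambda_n>0$ under which the whole sequence (1.2) converges strongly to a solution (Theorem 3.6). The interval $[-1-b,0]$ works as well. We assume that a solution exists and that $A$ is continuous, pseudomonotone on $H$, bounded on bounded sets and satisfies a closedness condition. These hypotheses are implied by those of either convergence theorem in [19].

2. The same holds for the inertial projected gradient method
$$x_{n+1}=P_C(\vartheta_n-\lambda_nA\vartheta_n),\tag{1.4}$$
assuming only solvability, continuity and pseudomonotonicity on $H$ (Theorem 3.8).

3. If $\dim H=\infty$, no deterministic rule that evaluates $A$ only in the span of its earlier data achieves this with inertia in $[0,\infty)$, or in an interval of length one containing $0$ (Theorem 4.1). Thus $[-1,0]$ is insufficient, while every strictly larger interval is sufficient.

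The rules carry no vector other than $x_{n-1}$ and $x_n$ from one iteration to the next, so no permanent anchor is stored. They rely on *reversibility*. Inertia close to $-1$ lets (1.2) solve the variational inequality on a ball around a point $q$. If the ball contains no solution of (1.1), the local solution $z$ is unique, and it can be recomputed from any point of the segment from $q$ to $z$. A move towards $z$ can therefore be undone much later, although $q$ has been forgotten. The rule makes moves of geometrically decreasing length and undoes those that turn out to be premature.

These results settle what the iterations (1.2) and (1.4) are able to do. They are not efficiency results: the tolerances decrease very fast, and, unlike in (1.3), the limit is not prescribed.

Negative momentum has been used to stabilize and accelerate min-max algorithms [9, 17]. We know of no earlier use of it to pass from weak to strong convergence. For gradients of convex functions, our ball subproblem is the ball-proximal step of [10]. The bookkeeping resembles the finite injury method of computability theory [18].

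Section 2 collects preliminary facts. Section 3 presents the two algorithms and their convergence proofs. Section 4 proves the impossibility result, and Section 5 concludes.

## 2. Preliminaries

We use the following notation.

- The symbols $\rightharpoonup$ and $\to$ stand for weak and strong convergence.
- $B(q,r)$ is the closed ball with centre $q$ and radius $r$.
- $P_K$ is the metric projection onto a nonempty closed convex set $K$.

The projection $P_K$ is nonexpansive and satisfies

$$\|P_Kx-z\|^2\le\|x-z\|^2-\|x-P_Kx\|^2\quad\forall x\in H,\ z\in K.\tag{2.1}$$

For $p,m,z\in H$ and $a\in[0,1]$ we have

$$\|ap+(1-a)m-z\|^2=a\|p-z\|^2+(1-a)\|m-z\|^2-a(1-a)\|p-m\|^2.\tag{2.2}$$

**Definition 2.1.** The mapping $A$ is *pseudomonotone on $H$* if, for all $x,y\in H$,
$$\langle Ax,y-x\rangle\ge0\ \Longrightarrow\ \langle Ay,y-x\rangle\ge0.$$

**Lemma 2.2** ([6, 21]). *Let $A$ be continuous and pseudomonotone, and let $K$ be nonempty, closed and convex. Then*
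$$VI(K,A)=\{z\in K:\langle Ay,y-z\rangle\ge0\ \ \forall y\in K\}.$$
*This set is closed and convex, and it is nonempty if $K$ is bounded.*

The next lemma is a form of the standard estimate of [4].

**Lemma 2.3.** *Let $\vartheta,y,x^+$ be the three points in one iteration of (1.2) with step size $\lambda>0$. If $\lambda(\|A\vartheta\|+\|Ay\|)\le\gamma$, then*
$$\|y-P_C\vartheta\|\le\gamma,\qquad\|x^+-y\|\le\gamma,\qquad\|x^+-P_C\vartheta\|\le2\gamma,\tag{2.3}$$
*and*
$$\|x^+-z\|^2\le\|\vartheta-z\|^2-2\lambda\langle Ay,y-z\rangle+\gamma^2\quad\forall z\in C.\tag{2.4}$$

*Proof.* Let $T\supset C$ be the set used in the second projection. Since $y=P_T(\vartheta-\lambda A\vartheta)$, nonexpansiveness gives (2.3). By (2.1),
$$\|x^+-z\|^2\le\|\vartheta-z\|^2-\|\vartheta-x^+\|^2-2\lambda\langle Ay,x^+-z\rangle.$$
Because $x^+\in T$,
$$-\|\vartheta-x^+\|^2\le-\|x^+-y\|^2+2\langle\vartheta-y,x^+-y\rangle\le-\|x^+-y\|^2+2\lambda\langle A\vartheta,x^+-y\rangle.$$
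Now (2.4) follows from $2\lambda\langle A\vartheta-Ay,x^+-y\rangle-\|x^+-y\|^2\le\gamma^2$. □

## 3. Main results

We work under the following hypotheses.

**Condition 1.** $C$ is a nonempty closed convex subset of $H$.

**Condition 2.** $A:H\to H$ is continuous and pseudomonotone on $H$.

**Condition 3.** $S:=VI(C,A)\ne\emptyset$. We write $d(q)=\operatorname{dist}(q,S)$.

**Condition 4.** $A$ is bounded on bounded sets. Moreover, if $w_n\in C$, $w_n\rightharpoonup w$ and $Aw_n\to0$, then $w\in S$.

The first part of Condition 4 holds if $A$ is uniformly continuous on bounded sets. The second follows from the assumption $\|Aw\|\le\liminf\|Aw_n\|$ made in [19]. By Lemma 2.2, it also holds for every continuous monotone $A$.

The algorithm uses two procedures.

**Step$(\alpha,\gamma)$.** Perform one iteration of (1.2) with $\alpha_n=\alpha$. Take as $\lambda_n$ the largest $\lambda\in\{\gamma,\gamma/2,\gamma/4,\dots\}$ such that
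$$\lambda\big(\|A\vartheta_n\|+\|AP_C(\vartheta_n-\lambda A\vartheta_n)\|\big)\le\gamma.\tag{3.1}$$

**Probe$(r)$ with accuracy $\varepsilon$.** Perform Step$(0,\varepsilon^8)$ twice. Then, for $i=0,\dots,N-1$, where $N=\varepsilon^{-4}$, compute from the two current iterates
$$a_i=\min\Big\{1,\frac r{\|x_n-x_{n-1}\|}\Big\}\qquad(a_i=1\text{ if }x_n=x_{n-1}),$$
and perform Step$(-a_i,\varepsilon^3)$ followed by Step$(-1,\varepsilon^8)$. The first of these two steps is called *active*. The probe *succeeds* if $a_0a_1\cdots a_{N-1}\le\varepsilon^2$, and *fails* otherwise.

**Algorithm 1.** Let $b\in(0,1]$ and $x_0,x_1\in H$. Put
$$\theta=\frac b{1+b},\qquad\kappa=1-\frac\theta8,\qquad r_h=\kappa^h,\qquad\varepsilon_k=16^{-3^k}.$$
Keep a word in the letters $0$ and $1$, initially empty, and run stages $k=1,2,\dots$. In stage $k$, probes have accuracy $\varepsilon_k$. To *advance* is to perform Step$(-\theta,\varepsilon_k^8)$, and to *retreat* is to perform Step$(b,\varepsilon_k^8)$.

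*Stage $k$.* Let $h$ be the length of the word. Perform Probe$(r_h)$.

- **(a)** If it fails, perform Probe$(r_h/2)$. If this second probe succeeds, advance and append the letter $1$. Otherwise append $0$.
- **(b)** If it succeeds and the word is empty, advance.
- **(c)** If it succeeds and the last letter is $0$, delete that letter.
- **(d)** If it succeeds and the last letter is $1$, perform Probe$((1-\theta)r_{h-1}/2)$. If this second probe succeeds, retreat and delete that letter. Otherwise leave the word unchanged.

**Remark 3.1.** The search (3.1) terminates by continuity. Hence every stage consists of finitely many iterations of (1.2) with $\alpha_n\in[-1,b]$. The inertia in an active step has the form used in [19, (3.1)], with the sign reversed. Since $\kappa>1/2$, a second probe always has radius strictly less than $r_h\le1$.

We first describe the points that the probes compute.

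**Lemma 3.2.** *Assume Conditions 1–3, and let $q\in C$ and $r>0$. If $r<d(q)$, then $VI(C\cap B(q,r),A)$ consists of one point, denoted by $Z_r(q)$. If $r\ge d(q)$, put $Z_r(q)=P_Sq$. The point $z=Z_r(q)$ has the following properties.*

1. *$\|q-z\|=\min\{r,d(q)\}$, and $\langle q-z,s-z\rangle\le0$ for all $s\in S$.*
2. *If $r<d(q)$, there is $\mu>0$ such that*
$$\langle Az,y-z\rangle\ge\mu\langle q-z,y-z\rangle\quad\forall y\in C.\tag{3.2}$$
*In this case, $y\in C$ and $\langle Az,y-z\rangle\le0$ imply $\|y-z\|^2\le\|y-q\|^2-r^2$.*
3. *$Z_{tr}(z+t(q-z))=z$ for all $t\in(0,1]$.*
4. *If $q'\in C$ and $\|q-q'\|\le\delta$, then $\|Z_r(q')-z\|^2\le2r\delta+\delta^2$.*

*Proof.* Let $r<d(q)$. By Lemma 2.2, $VI(C\cap B(q,r),A)$ is nonempty and convex. An element in the open ball would solve (1.1), which is impossible. So this convex set lies on a sphere and is a single point $z$.

The point $z$ minimizes $\langle Az,\cdot\rangle$ over $C$ subject to $\|\cdot-q\|^2\le r^2$, and $q$ is a Slater point. The multiplier rule gives (3.2) with $\mu\ge0$, and $\mu>0$ because $z\notin S$. If $\langle Az,y-z\rangle\le0$, then $\langle q-z,y-z\rangle\le0$, whence $\|y-q\|^2\ge\|y-z\|^2+r^2$. This proves (2).

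For $r<d(q)$, part (1) follows from (3.2), since $\langle Az,s-z\rangle\le0$ by Lemma 2.2. For $r\ge d(q)$ it is the usual property of $P_S$.

Put $q_t=z+t(q-z)\in C$. If $r<d(q)$, then $z\in B(q_t,tr)\subset B(q,r)$. The smaller ball misses $S$, and $z$ solves the variational inequality on its intersection with $C$. If $r\ge d(q)$, then $P_Sq_t=z$ and $d(q_t)\le tr$. This proves (3).

Finally let $z'=Z_r(q')$. If $z,z'\in S$, then (4) follows from the nonexpansiveness of $P_S$. Otherwise, after possibly exchanging $q$ and $q'$, we have $z\notin S$ and $\langle Az,z'-z\rangle\le0$. This follows from Lemma 2.2 if one of the two points is in $S$, and from pseudomonotonicity if neither is. By (2),
$$\|z'-z\|^2\le\|z'-q\|^2-r^2\le(r+\delta)^2-r^2.\qquad\square$$

Let $h_k$ be the length of the word at the start of stage $k$. Let $q_k$ be the projection onto $C$ of the latest iterate at that time. The points $q_k$ are used only in the analysis.

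**Lemma 3.3.** *Assume Conditions 1–3. Fix a stage $k$ and write $q=q_k$, $\varepsilon=\varepsilon_k$.*

1. *If a probe of radius $r$ in this stage succeeds, then $d(q)\ge\|q-Z_r(q)\|\ge r-2\varepsilon$.*
2. *Let $r$ be the radius of the last probe of the stage, and let $z=Z_r(q)$. Then $\|q_{k+1}-\hat q\|\le3\varepsilon$, where*
$$\hat q=\begin{cases}(1-\theta)q+\theta z&\text{if the stage advances},\\ P_C((1+b)q-bz)&\text{if it retreats},\\ q&\text{otherwise}.\end{cases}$$
*In the first case, $d(\hat q)^2\le d(q)^2-\theta\|q-z\|^2$.*
3. *All iterates produced in the stage, and also $q_{k+1}$, lie in $B(q,r_{h_k}+3\varepsilon)$.*

*Proof.* Put $\gamma=\varepsilon^3$, and consider a probe of radius $r$. Let $(p_i,m_i)$ be the pair $(x_{n-1},x_n)$ just before its $i$th active step, and let $(p_N,m_N)$ be the pair at its end. The $i$th active step has extrapolated point
$$\vartheta^i=a_ip_i+(1-a_i)m_i\in B(m_i,r).$$
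It produces an intermediate point $y^i\in C$ and the iterate $p_{i+1}$. The following step has extrapolated point $m_i$ and produces $m_{i+1}$.

The probes of the stage contain at most $2(N+2)$ steps that are not active. By (2.3), the first of them ends within $2\varepsilon^8$ of $q$. Each later one starts from the result of the previous one and increases the distance to $q$ by at most $2\varepsilon^8$. As $4(N+2)\varepsilon^8\le\gamma$, we obtain
$$\|p_0-q\|\le\gamma,\qquad\|m_i-q\|\le\gamma.\tag{3.3}$$
Using (2.3) again,
$$\|\vartheta^i-q\|\le r+\gamma,\qquad\|y^i-q\|\le r+2\gamma,\qquad\|p_{i+1}-q\|\le r+3\gamma.\tag{3.4}$$

Let $z=Z_r(q)$ and define
$$E(x)=\|x-z\|^2+\big(r^2-\|q-z\|^2\big).$$
Both summands are nonnegative. By (3.3), $E(p_0)$ and $E(m_i)$ are at most $r^2+2\gamma+\gamma^2\le r^2+\varepsilon^2$. If $a_i<1$, then $a_i\|p_i-m_i\|^2\ge r^2$. Hence (2.2) gives, whether or not $a_i<1$,
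$$E(\vartheta^i)\le a_iE(p_i)+(1-a_i)\varepsilon^2.\tag{3.5}$$

If $\langle Az,y^i-z\rangle\ge0$, pseudomonotonicity and (2.4) give $E(p_{i+1})\le E(\vartheta^i)+\gamma^2$. Otherwise $z\notin S$, so $\|q-z\|=r<d(q)$. Then Lemma 3.2(2) and (3.4) give $\|y^i-z\|^2\le8\gamma$, and
$$E(p_{i+1})=\|p_{i+1}-z\|^2\le(\sqrt{8\gamma}+\gamma)^2\le16\gamma\le\varepsilon^2.$$
Together with (3.5), induction now yields
$$E(p_i)\le\varepsilon^2+a_0\cdots a_{i-1}+i\gamma^2.$$
Since $N\gamma^2=\varepsilon^2$, a successful probe has $E(p_N)\le3\varepsilon^2$. Thus
$$\|p_N-z\|\le\sqrt3\,\varepsilon,\qquad r^2-\|q-z\|^2\le3\varepsilon^2,\tag{3.6}$$
which proves (1).

An advance or a retreat always follows a successful probe. Its extrapolated point is $(1-\theta)m_N+\theta p_N$ or $(1+b)m_N-bp_N$, respectively. By (2.3), (3.3) and (3.6), the last iterate of the stage lies within $2\gamma+2\varepsilon+2\varepsilon^8\le3\varepsilon$ of $\hat q$. If the stage neither advances nor retreats, (3.3) gives the same bound. Since $\hat q\in C$, the bound also holds for $q_{k+1}$.

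For an advance and $s=P_Sq$, Lemma 3.2(1) gives $\langle q-z,q-s\rangle\ge\|q-z\|^2$. Therefore
$$\|\hat q-s\|^2\le d(q)^2-(2\theta-\theta^2)\|q-z\|^2\le d(q)^2-\theta\|q-z\|^2.$$
This proves (2). Part (3) follows from (3.3), (3.4) and $\|\hat q-q\|\le r$. □

The next lemma is an asymptotic converse of Lemma 3.3(1).

**Lemma 3.4.** *Assume Conditions 1–4. Suppose that $q_k\to\bar q$ along an infinite set $\mathcal K$ of stages, and let $0<\bar r<d(\bar q)$. For all large $k\in\mathcal K$, every probe of radius at most $\bar r$ in stage $k$ succeeds.*

*Proof.* Choose $\bar r<R_1<R_2<d(\bar q)$, and put $K=C\cap B(\bar q,R_1)$ and $u=Z_{R_2}(\bar q)$. By (3.2),
$$\langle Au,y-u\rangle\ge\mu R_2(R_2-R_1)>0\quad\forall y\in K.$$
Since $K$ is bounded and $A$ is continuous at $u$, there is $\rho>0$ such that $\langle Au',y-u'\rangle\ge0$ for all $y\in K$ and $u'\in B(u,\rho)$. Pseudomonotonicity on $H$ gives $\langle Ay,y-u'\rangle\ge0$. Minimizing over $u'$, we get
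$$\langle Ay,y-u\rangle\ge\rho\|Ay\|\quad\forall y\in K.\tag{3.7}$$

Consider a probe of radius at most $\bar r$ in a late stage $k\in\mathcal K$, with the notation of the preceding proof. By (3.4), all $y^i$ lie in $K$. We claim that the step sizes $\lambda^i$ of the active steps satisfy
$$\lambda^i\|Ay^i\|\ge c\gamma,\tag{3.8}$$
with $c>0$ independent of $i$ and $k$.

Indeed, $K$ is weakly compact and disjoint from $S$, so $\inf_K\|Ay\|>0$ by Condition 4. Also, the points $\vartheta^i$ and all trial points in (3.1) lie in a fixed bounded set. The bracket in (3.1) is thus at most some $M\ge1$, and $\lambda^i\ge\gamma/(2M)$. This proves (3.8).

Let $D=(R_2+1)^2$. For large $k$ it bounds $\|p_0-u\|^2$ and all $\|m_i-u\|^2$. From (2.2), (2.4), (3.7) and (3.8),
$$\|p_{i+1}-u\|^2\le\|p_i-u\|^2+(1-a_i)D-2\rho c\gamma+\gamma^2.$$
For large $k$ we have $\gamma\le\rho c$. Summing over $i$ and using $N\gamma=1/\varepsilon$ gives $\sum_i(1-a_i)\ge\rho c/(D\varepsilon)-1$. Hence, for large $k$,
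$$a_0\cdots a_{N-1}\le\exp\Big(1-\frac{\rho c}{D\varepsilon}\Big)\le\varepsilon^2.\qquad\square$$

We now show that the algorithm retraces its moves accurately. Note that $|h_{k+1}-h_k|\le1$. If $h_{k+1}\ge h_k$, let $k^+$ be the first $l>k$ with $h_l=h_k$, when there is one.

**Lemma 3.5.** *Assume Conditions 1–3. If $k^+$ exists and stage $k$ is not of type (b), then*
$$\|q_{k^+}-q_k\|\le\varepsilon_{k-1}.\tag{3.9}$$
*If moreover $k^+>k+1$, then*
$$\|q_{k^+-1}-q_{k+1}\|\le2\varepsilon_k.\tag{3.10}$$

*Proof.* We use induction on $k^+-k$. If $k^+=k+1$, the stage neither advances nor retreats, and Lemma 3.3(2) gives (3.9).

Otherwise stage $k$ appends a letter, and stage $l=k^+-1$ deletes it. List the stages $j\in[k+1,l]$ with $h_j=h_k+1$. The first is $k+1$, the last is $l$, and the successor of $j$ in the list is $j^+$. None is of type (b). By induction,
$$\|q_l-q_{k+1}\|\le\sum_{j>k}\varepsilon_{j-1}\le2\varepsilon_k,$$
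which is (3.10). If the letter is $0$, then $\|q_{k^+}-q_k\|\le8\varepsilon_k\le\varepsilon_{k-1}$.

Suppose that the letter is $1$. Put
$$r=r_{h_k}/2,\qquad z=Z_r(q_k),\qquad q'=z+(1-\theta)(q_k-z).$$
By Lemma 3.2(3) and the identity $(1+b)(1-\theta)=1$,
$$Z_{(1-\theta)r}(q')=z,\qquad(1+b)q'-bz=q_k.$$
Lemma 3.3(2) and (3.10) give $\|q_l-q'\|\le5\varepsilon_k$. Stage $l$ retreats after a successful probe of radius $(1-\theta)r\le1/2$. By Lemma 3.2(4),
$$\|Z_{(1-\theta)r}(q_l)-z\|\le\sqrt{10\varepsilon_k}.$$
Since $q_k\in C$, Lemma 3.3(2) now gives
$$\|q_{k^+}-q_k\|\le3\varepsilon_l+10\varepsilon_k+\sqrt{10\varepsilon_k}\le4\sqrt{\varepsilon_k}=4\varepsilon_{k-1}^{3/2}\le\varepsilon_{k-1}.\qquad\square$$

**Theorem 3.6.** *Under Conditions 1–4, for all $x_0,x_1\in H$, the sequence $\{x_n\}$ of Algorithm 1 converges strongly to an element of $VI(C,A)$.*

*Proof.* **Claim 1.** Only finitely many stages are of type (b).

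Suppose not. Along the stages with $h_k=0$, Lemmas 3.3(2) and 3.5 give $d(q_{k^+})\le d(q_k)+\varepsilon_{k-1}$. Hence $d(q_k)$ has a finite limit $d_\infty$ along these stages. A stage of type (b) has $k^+=k+1$ and advances after a successful probe of radius $1$. Passing to the limit in Lemma 3.3(1) and (2) gives $d_\infty^2\le d_\infty^2-\theta$, which is absurd.

**Claim 2.** $h_k\to\infty$.

Suppose that $h=\liminf h_k$ is finite. Discard finitely many stages, so that $h_k\ge h$ always and type (b) does not occur. Let $\mathcal K=\{k:h_k=h\}$. The successor of $k$ in $\mathcal K$ is $k^+$. By (3.9), $q_k$ converges along $\mathcal K$ to some $\bar q$.

No stage in $\mathcal K$ deletes a letter. If infinitely many of them had a successful first probe, they would all be of type (d) with a failed second probe. Lemma 3.3(1) would give $d(\bar q)\ge r_h$. The second probe has a fixed radius less than $r_h$, so this contradicts Lemma 3.4.

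Thus all late stages in $\mathcal K$ are of type (a), and Lemma 3.4 gives $d(\bar q)\le r_h$. For such a stage $k$, stage $k^+-1$ deletes a letter. Its first probe, of radius $r_{h+1}$, therefore succeeds. By Lemma 3.3(1) and (3.10),
$$\liminf_{k\in\mathcal K}d(q_{k+1})\ge\kappa r_h.\tag{3.11}$$

If infinitely many stages in $\mathcal K$ append $0$, then Lemma 3.4 gives $d(\bar q)\le r_h/2$. Along these stages $q_{k+1}\to\bar q$, contrary to (3.11). Otherwise all late stages in $\mathcal K$ append $1$, and Lemma 3.3 gives
$$\limsup_{k\in\mathcal K}d(q_{k+1})^2\le r_h^2-\frac\theta4r_h^2<\kappa^2r_h^2.$$
This again contradicts (3.11).

**Claim 3.** $\{x_n\}$ converges strongly.

For $h\ge1$ let $k_h$ be the last stage with $h_k=h$, and fix $k>k_h$. Starting from $j=k_h$, we move towards $k$ as follows. If $j^+$ exists and $j^+\le k$, go to $j^+$. Otherwise go to $j+1$.

Each visited index $j$ satisfies $h_i\ge h_j$ for all $i\in[j,k]$. A move of the second kind therefore raises the length of the word by one, and it occurs at most once for each length. By (3.9), a move of the first kind changes $q_j$ by at most $\varepsilon_{j-1}$. By Lemma 3.3(3), a move of the second kind changes it by at most $r_{h_j}+\varepsilon_{j-1}$. Consequently
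$$\|q_k-q_{k_h}\|\le\sum_{i\ge h}r_i+\sum_{j\ge k_h}\varepsilon_{j-1}.$$
The right-hand side tends to $0$ as $h\to\infty$. So $q_k$ converges to some $x^*\in C$. Lemma 3.3(3) and Claim 2 show that $x_n\to x^*$.

**Claim 4.** $x^*\in S$.

Otherwise $r_{h_k}\le d(x^*)/2$ for large $k$. By Lemma 3.4, all late probes succeed. Then no further letter is appended, contrary to Claim 2. □

**Remark 3.7.** (1) The retreat can be replaced by Step$(-1,\varepsilon_k^8)$ followed by Step$(-1-b,\varepsilon_k^8)$. By (2.3) and (3.6), the first step produces a point $\tilde p$ with $\|\tilde p-z\|\le2\varepsilon_k$. The second has extrapolated point $(1+b)m_N-b\tilde p$. Lemma 3.3 is unchanged, so Theorem 3.6 also holds with all $\alpha_n\in[-1-b,0]$.

(2) The last line of (1.2) enters the proof only through Lemma 2.3. The proof of that lemma also applies to $x^+=P_C(\vartheta-\lambda Ay)$. Hence Theorem 3.6 holds for the inertial version of Korpelevich's method.

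Our second algorithm needs neither a line search nor Condition 4.

**Algorithm 2.** Run Algorithm 1, but let Step$(\alpha,\gamma)$ be one iteration of (1.4) with $\alpha_n=\alpha$ and
$$\lambda_n=\begin{cases}\gamma/\|A\vartheta_n\|&\text{if }A\vartheta_n\ne0,\\ \gamma&\text{otherwise}.\end{cases}$$

**Theorem 3.8.** *Under Conditions 1–3, for all $x_0,x_1\in H$, the sequence $\{x_n\}$ of Algorithm 2 converges strongly to an element of $VI(C,A)$. The same is true with the retreat of Remark 3.7(1).*

*Proof.* Every step satisfies $\|x_{n+1}-P_C\vartheta_n\|\le\gamma$, which is all that is needed of the steps that are not active. In an active step, $\vartheta^i$ is a convex combination of two iterates in $C$. Thus (2.3) and (2.4) hold with $y^i:=\vartheta^i\in C$, and Lemmas 3.3 and 3.5 remain valid.

Condition 4 was used only to prove (3.8). There $y^i\in K$ and $K\cap S=\emptyset$, so $Ay^i\ne0$. Hence (3.8) now holds with $c=1$. The rest of the proof of Theorem 3.6 is unchanged. □

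## 4. Sharpness of the range of inertia

In this section $C=H$. Both (1.2) and (1.4) then have the form
$$x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})-\lambda_nAw_n,\tag{4.1}$$
with $w_n=y_n$ or $w_n=\vartheta_n$.

For an interval $I$, an *$I$-rule* is a deterministic procedure that selects $\alpha_n\in I$ and $\lambda_n>0$ after finitely many evaluations of $A$ in each iteration. Each evaluation point must lie in the linear span of $x_0$, $x_1$ and the values already obtained. The rule has no other access to $A$, but its memory is unrestricted. Algorithms 1 and 2 are rules of this kind.

For $I=[0,\infty)$, the next result is a counterpart of [7] that allows arbitrary adaptive step sizes. Its proof combines a slowly turning sequence, in the tradition of [3, 8, 12], with a resisting oracle [16].

**Theorem 4.1.** *Let $\dim H=\infty$, and let $I=[0,\infty)$ or $I=[c-1,c]$ with $0\le c<1$. There is a starting point $x_0=x_1$ with the following property. For every $I$-rule there is a convex function $f$, having a minimizer and a $1$-Lipschitz gradient, such that the sequence (4.1) with $A=\nabla f$ does not converge strongly to a minimizer.*

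*Proof.* **Claim 1.** There is $M\ge1$, depending only on $I$, such that if $x_0=x_1$ and $\langle Aw,v\rangle\le0$ for all $w\in H$, then
$$\langle x_n,v\rangle\ge\langle x_m,v\rangle-M\|v\|\,\|x_m-x_{m-1}\|\quad\forall n\ge m\ge1.\tag{4.2}$$

Put $\xi_n=\langle x_n,v\rangle$ and $\Delta_n=\xi_n-\xi_{n-1}$, so that $\Delta_{n+1}\ge\alpha_n\Delta_n$. If $I=[0,\infty)$, then $\Delta_n\ge0$ for all $n$, and $M=1$ works. Otherwise let
$$M=\frac1{1-c},\qquad\Phi_n=\xi_n+\min\{-\Delta_n,\,cM\Delta_n\}.$$
Then $\xi_n\ge\Phi_n\ge\xi_n-M|\Delta_n|$. Since $M\alpha_n\in[-1,cM]$,
$$\Phi_{n+1}=\xi_n+\min\{0,M\Delta_{n+1}\}\ge\xi_n+\min\{0,M\alpha_n\Delta_n\}\ge\Phi_n.$$
This proves (4.2).

*The functions.* Choose an orthonormal sequence $\{e_i\}_{i\ge1}$ with infinite-dimensional orthogonal complement. Let $t_0=0$ and $t_k=\sum_{j=1}^k1/j$. In the complement choose unit vectors $u_k$, $k\ge0$, with
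$$\langle u_j,u_k\rangle=e^{-(t_j-t_k)^2}.$$
Normalized translates of $e^{-2t^2}$ in $L^2(\mathbb R)$ have these inner products. Put $v_k=\exp(\sum_{j=1}^kj^{-2})\,u_k$. Then $\|v_k\|\le6$, $v_k\rightharpoonup0$, and
$$\langle v_j-v_{j-1},v_k\rangle\ge0\quad(1\le j\le k+1).\tag{4.3}$$
For $j\le k$ this holds because $\|v_j\|$ and $\langle u_j,u_k\rangle$ both increase with $j$. For $j=k+1$ there is equality.

Take $x_0=x_1=v_0$ and $\bar x=\sum_i2^{-i}e_i$. Define
$$f_0(x)=\frac12\sum_i4^{-i}\langle x-\bar x,e_i\rangle^2,\qquad g_{k,i}(x)=2^i\langle x,e_i\rangle-1-\frac1i\langle x,v_k-v_{k-1}\rangle,$$
and
$$f_k=f_{k-1}+c_k\max\{g_{k,i_k},0\}^2.$$
The indices $i_k$ are chosen below. The number $c_k>0$ is so small that the added term has a $2^{-k-1}$-Lipschitz gradient.

Every term vanishes at $\bar x$, together with its gradient. So each $f_k$, and also $f=\lim f_k$, is convex, has a $1$-Lipschitz gradient and attains its minimum $0$ at $\bar x$.

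The linear subspace $U=\{x:2^i\langle x,e_i\rangle\to0\}$ contains $v_0$ and the range of each $\nabla f_k$. It therefore contains all evaluation points of a run on $f_k$. For $x\in U$ and each fixed $j$, we have $g_{j,i}(x)\to-1$ as $i\to\infty$.

Suppose that some $I$-rule converges strongly to a minimizer for every function of the stated kind.

**Claim 2.** There are indices $i_k$ and $1=n_0<n_1<\cdots$ such that the run on $f$ satisfies $\langle x_{n_k},v_k\rangle\ge1/2$ for all $k$.

Suppose that $f_{k-1}$ and $n_{k-1}$ have been chosen. Take $i_k$ such that $g_{k,i_k}<0$ at the finitely many points evaluated in computing $x_0,\dots,x_{n_{k-1}}$ for $f_{k-1}$. The runs on $f_{k-1}$ and $f_k$ then agree up to $x_{n_{k-1}}$.

The limit $p$ of the run on $f_k$ satisfies $f_k(p)=0$. Hence $2^i\langle p,e_i\rangle=1$ for all $i$, and $\langle p,v_k-v_{k-1}\rangle\ge0$. Choose $n_k>n_{k-1}$ such that, in this run,
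$$\langle x_{n_k},v_k-v_{k-1}\rangle\ge-2^{-k-2},\qquad6M\|x_{n_k}-x_{n_k-1}\|\le2^{-k-2}.$$
By (4.3), $\langle\nabla f_k(w),v_{k-1}\rangle\le0$ for all $w$. So (4.2) gives
$$\langle x_{n_k},v_k\rangle\ge\langle x_{n_{k-1}},v_{k-1}\rangle-6M\|x_{n_{k-1}}-x_{n_{k-1}-1}\|-2^{-k-2}.$$
Summing these inequalities, we get $\langle x_{n_k},v_k\rangle\ge1-\frac14-\frac14$. All terms added after $f_k$ have zero gradient at the points evaluated up to $x_{n_k}$. The run on $f$ therefore has the same iterates up to that index, which proves the claim.

Strong convergence of the run on $f$, together with $v_k\rightharpoonup0$, would give $\langle x_{n_k},v_k\rangle\to0$. This contradicts Claim 2. □

The mappings in Theorem 4.1 satisfy Conditions 2–4. Combining that theorem with Theorem 3.6 and Remark 3.7(1), we obtain the following.

**Corollary 4.2.** *Let $\dim H=\infty$, and let $I$ be an interval containing $[-1,0]$. The following are equivalent.*

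1. *There is a way of choosing $\alpha_n\in I$ and $\lambda_n>0$, which is an $I$-rule when $C=H$, such that (1.2) converges strongly to a solution for all starting points and all problems satisfying Conditions 1–4.*
2. *$I\ne[-1,0]$.*

## 5. Conclusions

Under Conditions 1–4, the inertial subgradient extragradient method can be made strongly convergent through the choice of its two scalar parameters alone. For the inertial projected gradient method, Conditions 1–3 suffice. In infinite dimensions, and among deterministic linear-span rules, negative inertia is necessary. The interval $[-1,0]$ is not enough, but every strictly larger interval is.

Three questions remain open. We do not know whether (1.2) admits a strongly convergent rule with step sizes bounded away from zero for Lipschitz mappings. We do not know whether, for general $C$, the parameters can be prescribed in advance. Finally, our results do not decide the intervals of length greater than one that contain $0$ and some negative numbers but not $-1$.

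## References

[1] F. Alvarez and H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Anal. **9** (2001), 3–11.

[2] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[3] H. H. Bauschke and T. T. Tung, *Cesàro means of firmly nonexpansive iterates need not converge strongly*, arXiv:2605.25491 (2026).

[4] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[5] Y. Censor, A. Gibali and S. Reich, *Strong convergence of subgradient extragradient methods for the variational inequality problem in Hilbert space*, Optim. Methods Softw. **26** (2011), 827–845.

[6] R. W. Cottle and J. C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl. **75** (1992), 281–295.

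[7] *FISTA converges only weakly*, arXiv:2612.10287 (2026).

[8] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math. **22** (1975), 81–86.

[9] G. Gidel et al., *Negative momentum for improved game dynamics*, in: Proceedings of AISTATS, 2019.

[10] K. Gruntkowska, H. Li, A. Rane and P. Richtárik, *The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications*, arXiv:2502.02002 (2025).

[11] O. Güler, *On the convergence of the proximal point algorithm for convex minimization*, SIAM J. Control Optim. **29** (1991), 403–419.

[12] H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. **57** (2004), 35–61.

[13] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Mat. Metody **12** (1976), 747–756.

[14] R. Kraikaew and S. Saejung, *Strong convergence of the Halpern subgradient extragradient method for solving variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. **163** (2014), 399–412.

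[15] A. Moudafi, *Viscosity approximation methods for fixed-points problems*, J. Math. Anal. Appl. **241** (2000), 46–55.

[16] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[17] H. Shugart, S. Wang and J. M. Altschuler, *Negative momentum for convex-concave optimization*, arXiv:2604.17145 (2026).

[18] R. I. Soare, *Recursively Enumerable Sets and Degrees*, Springer, Berlin, 1987.

[19] D. V. Thong, Q. L. Dong, X. H. Li, H. V. Thang, P. V. Nghia and N. T. C. Van, *Two extragradient methods for solving variational inequalities in real Hilbert spaces*, Linear Nonlinear Anal. **7** (2021), 387–411.

[20] D. V. Thong and D. V. Hieu, *Modified subgradient extragradient method for variational inequality problems*, Numer. Algorithms **79** (2018), 597–610.

[21] J. C. Yao, *Variational inequalities with generalized monotone operators*, Math. Oper. Res. **19** (1994), 691–705.
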